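# How Much Uncertainty Do $K$ Affine Pieces Buy in Two-Stage Robust Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-adaptable affine decision rule consists of $K$ affine policies, of which the best feasible one is used once the uncertainty is revealed. We ask how much more uncertainty such a rule can withstand than a single affine policy. For problems with fixed continuous recourse and a symmetric uncertainty set, we show that one affine policy matches any $K$ of them once the set is shrunk by a factor that is independent of the problem data and of all dimensions. The optimal factor is $\Theta(\sqrt K)$ for ellipsoids, $\Theta(\log K)$ for $\ell_1$-balls, and $\Theta(\Gamma+\log K)$ for budget sets with budget $\Gamma\le K$. Up to powers of $\log K$, it is $\sqrt K$ for boxes, $K^{1/\min\{p,2\}}$ for $\ell_p$-balls with $1<p<\infty$, and $K$ for budget sets with $\Gamma\ge K$. Explicit regions that depend only on the uncertainty set attain these rates.

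## 1 Introduction

Affine decision rules are the standard approximation for dynamic robust optimization problems, and adding pieces is the standard remedy when they are too conservative. Each additional piece makes the approximation much harder to solve, so it is useful to know beforehand what the pieces can achieve.

We consider two-stage robust optimization problems with fixed recourse,

$$
\theta_\infty(\Xi)=\inf_{x\in\mathcal X}\ \sup_{\xi\in\Xi}\ \inf_{y\in\mathbb R^{N_2}}\big\{c^\top x+d^\top y:\ T(\xi)x+Wy\le h(\xi)\big\}. \tag{1}
$$

The set $\mathcal X$ is arbitrary and may impose integrality, and the maps $T$ and $h$ are affine. We make no sign assumptions and do not require relatively complete recourse. The uncertainty set $\Xi\subset\mathbb R^N$ is compact and convex, has nonempty interior, and is symmetric about the nominal scenario $0$. An *instance* is a choice of all data other than $\Xi$.

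Subramanyam, Gounaris and Wiesemann [17] proposed to combine $K$-adaptability [5] with affine decision rules [3]. Their approximation is

$$
\theta_K(\Xi)=\inf_{\substack{x\in\mathcal X,\\ y_1,\dots,y_K\text{ affine}}}\ \sup_{\xi\in\Xi}\ \inf_{k\le K}\big\{c^\top x+d^\top y_k(\xi):\ T(\xi)x+Wy_k(\xi)\le h(\xi)\big\}. \tag{2}
$$

Problem (2) prescribes no partition of $\Xi$. The regions served by the policies are determined by the optimization and may overlap. We define the *worth of $K$ pieces* as

$$
\omega_K(\Xi)=\inf\big\{\rho>0:\ \theta_1(\Xi/\rho)\le\theta_K(\Xi)\text{ for every instance}\big\}.
$$

Thus $\omega_K(\Xi)$ is the largest increase in the radius of protection that $K$ pieces can offer at unchanged cost.

**Remark 1 (Objective Values).** If there is no first stage and $h$ is linear, then $\theta_1(\Xi/\rho)=\theta_1(\Xi)/\rho$, and $\omega_K(\Xi)$ bounds the ratio $\theta_1/\theta_K$. Example 1 of [17] is of this form and shows that $\omega_2([-1,1]^2)\ge2$.

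Existing guarantees compare a class of policies with the optimal value of (1). Affine rules are exact on simplices and give an $O(\sqrt m)$-approximation for covering problems with $m$ constraints [6]. Leclère [14] characterizes when they are exact for all right-hand sides. Rules with exponentially many pieces improve the covering guarantees for several uncertainty sets [4]. Sufficient numbers of pieces for exactness are derived in [13] for constant policies and in [15] for affine ones. Closest in spirit is [9], which constructs instances where polynomially many constant pieces barely improve on one. To our knowledge, no earlier work bounds the improvement of (2) over affine rules on *every* instance in terms of $K$ alone.

The question is also related to coverings by convex sets. Kadets [11] proved that the inradii of convex bodies covering the Euclidean unit ball sum to at least one, and Ball [2] proved the same for slabs in any norm. Together with Observation 1 below, Kadets' theorem gives $\omega_K\le2K$ for ellipsoids. Parallel slabs show that inradii cannot give a better order. Raja [16] instead studies inscribed balls of finite codimension in infinite-dimensional spaces, where the rates $K^{-1/2}$ and $K^{-1/p}$ appear; see also [12]. We borrow the idea of giving up some dimensions. In our setting each lost dimension has a price, and the main difficulty is to lose only $O(\log K)$ of them.

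We make two contributions. First, we bound $\omega_K$ from above for the standard symmetric uncertainty sets, independently of the dimension. Second, we construct rules that match these bounds, either up to constants or up to powers of $\log K$. The same rules yield a priori guarantees for (2) relative to (1).

Section 2 summarizes the results and reduces them to statements about convex sets. Section 3 proves the upper bounds, Section 4 presents the constructions, and Section 5 concludes. Two technical lemmas are proved in the appendix.

**Notation.** We write $\|\cdot\|$ for the norm with unit ball $\Xi$ and for its operator norm, and $\|\cdot\|_*$ for the dual norm. The budget set with budget $\Gamma\ge1$ is $\{\xi:\|\xi\|_\infty\le1,\ \|\xi\|_1\le\Gamma\}$. The unit vectors are $e_l$, the all-ones vector is $e$, and $P_S$ is the orthogonal projection onto a subspace $S$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

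## 2 Problem Analysis

Table 1 collects our results. The upper bounds hold in every dimension, and the lower bounds refer to the supremum over the dimension.

| Uncertainty set | Lower bound | Upper bound | Theorems |
|---|---|---|---|
| Ellipsoid | $\sqrt K$ | $8\sqrt K+6L$ | 1, 5 |
| Box | $\sqrt K$ | $O(\sqrt K\,L^4)$ | 4, 5 |
| $\ell_p$-ball, $2<p<\infty$ | $\sqrt K$ | $O(\sqrt{pK}\,L^{5/2})$ | 3, 5 |
| $\ell_p$-ball, $1<p<2$ | $K^{1/p}$ | $O(K^{1/p}L^{5/2})$ | 3, 5 |
| $\ell_1$-ball | $\Omega(L)$ | $O(L)$ | 2, 5 |
| Budget set, $\Gamma\le K$ | $\Omega(\Gamma+L)$ | $O(\Gamma+L)$ | 2, 5 |
| Budget set, $\Gamma\ge K$ | $\Omega(K)$ | $O(KL^{5/2})$ | 3, 5 |

**Table 1.** The worth $\omega_K$ of $K$ affine pieces, where $L=\ln(2K)$. The last upper bound holds for every symmetric uncertainty set.

On budget sets, the worth grows essentially linearly until the number of pieces reaches the budget, and logarithmically afterwards. On $\ell_p$-balls, the exponent of $K$ tends to $1$ as $p\downarrow1$ and then drops to $0$ at $p=1$.

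No such bounds hold under random recourse.

**Example 1.** On $\Xi=[-1,1]$, the constraints $\xi y\ge\xi$ and $\xi y\ge-\xi$ are served by the two policies $y=\pm1$. An affine policy that is feasible near $0$ would need both $y(0)\ge1$ and $y(0)\le-1$.

### 2.1 Merging Pieces into a Single Rule

We cannot merge $K$ affine policies by averaging them, since each may be arbitrarily infeasible outside its own region. Instead, we compose them with maps that send $\Xi$ into their regions.

Fix an instance and a number $\bar\theta>\theta_K(\Xi)$, and choose a solution $(x,y_1,\dots,y_K)$ of (2) with value at most $\bar\theta$. Define

$$
\mathcal P=\{(\xi,y):c^\top x+d^\top y\le\bar\theta,\ T(\xi)x+Wy\le h(\xi)\},\qquad R_k=\{\xi\in\Xi:(\xi,y_k(\xi))\in\mathcal P\}.
$$

The set $\mathcal P$ is convex. The *regions* $R_k$ are compact and convex, and they cover $\Xi$. By repeating policies we may assume that none is empty. Let

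$$
\mathcal A=\{A\in\mathbb R^{N\times N}:\text{ some affine }y\text{ satisfies }(A\xi,y(\xi))\in\mathcal P\text{ for all }\xi\in\Xi\},
$$

and let $\gamma(A)=\inf\{t>0:A\in t\mathcal A\}$. An *$(r,n)$-disc* is a translate of $r(\Xi\cap E)$, where $E$ is a subspace of codimension at most $n$.

We use two classical facts about an $n$-dimensional subspace of a normed space [1]. It is the range of a projection of norm at most $\sqrt n$ (the Kadec–Snobar theorem). It also has a basis of unit vectors whose coordinate functionals have norm one (Auerbach's lemma). Applied to $E^\perp$ in the dual space, the first fact shows that a subspace $E$ of codimension at most $n$ is the kernel of a projection of norm at most $\sqrt n$.

**Observation 1.** *The function $\gamma$ has the following properties.*

*(i) It is a seminorm, and $\gamma(wv^\top)\le\|w\|\,\|v\|_*$.*

*(ii) If $a+A\Xi\subseteq R_k$ for some $a$ and $k$, then $\gamma(A)\le2$.*

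*(iii) If some region contains an $(r,n)$-disc, then $\gamma(I)\le2(1+\sqrt n)/r+n^{3/2}$. For the Euclidean ball, $\gamma(I)\le2/r+n$.*

*(iv) We have $\theta_1(\Xi/\rho)\le\bar\theta$ for all $\rho>\gamma(I)$.*

*Proof.* For each $\xi\in\Xi$, choose $\hat y(\xi)$ with $(\xi,\hat y(\xi))\in\mathcal P$.

The set $\mathcal A$ is convex because $\mathcal P$ is, and symmetric because $\Xi$ is. If $\|w\|\le1$ and $\|v\|_*\le1$, then the policy $\frac{1+v^\top\xi}2\hat y(w)+\frac{1-v^\top\xi}2\hat y(-w)$ shows that $wv^\top\in\mathcal A$. This proves (i).

In (ii) we have $a\in\Xi$, and the policy $\frac12y_k(a+A\xi)+\frac12\hat y(-a)$ shows that $A/2\in\mathcal A$.

For (iii), let $Q$ be a projection with kernel $E$ and $\|Q\|\le\sqrt n$. Since $(I-Q)\Xi\subseteq(1+\sqrt n)(\Xi\cap E)$, part (ii) gives $\gamma(I-Q)\le2(1+\sqrt n)/r$. Expanding $Q$ in an Auerbach basis of its range and using (i) gives $\gamma(Q)\le n\|Q\|$. For the Euclidean ball we take $Q=P_{E^\perp}$, so that $Q$ and $I-Q$ have norm at most one.

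In (iv) we have $I/\rho\in\mathcal A$. If $y$ is the corresponding policy, then $\xi\mapsto y(\rho\xi)$ is feasible on $\Xi/\rho$ with cost at most $\bar\theta$. ∎

By (iv), any bound on $\gamma(I)$ that holds for all instances and all $\bar\theta$ is a bound on $\omega_K(\Xi)$.

## 3 Upper Bounds

### 3.1 Ellipsoids

**Theorem 1 (Ellipsoids).** *If $\Xi$ is an ellipsoid, then $\omega_K(\Xi)\le8\sqrt K+6\ln(2K)$.*

The proof starts from a Gaussian vector, which may lie far outside $\Xi$, and keeps only those components that are needed to certify that it avoids every region.

*Proof.* After a linear change of variables, $\Xi$ is the Euclidean ball. Let $r=1/(4\sqrt K)$ and $n=\lfloor6\ln(2K)\rfloor$. By Observation 1, it suffices to find an $(r,n)$-disc in some region. Assume that there is none. Then $N>n$, since otherwise a single point is such a disc.

Let $g\sim\mathcal N(0,r^2I)$. For each $k$ separately, start from $S=\{0\}$ and perform at most $n+1$ rounds of the following search.

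1. *Separate.* The disc $P_Sg+r(\Xi\cap S^\perp)$ is not contained in $R_k$. Hence there is $v$ with
$$v^\top P_Sg+r\|P_{S^\perp}v\|_2>\max_{\xi\in R_k}v^\top\xi .$$
For measurability, take the first such $v$ in a fixed countable dense set.
2. *Query.* Let $u\in S^\perp$ be a unit vector with $P_{S^\perp}v=\|P_{S^\perp}v\|_2\,u$. Observe $u^\top g$ and add $u$ to $S$.
3. *Check.* If $u^\top g\ge r$, stop with success.

Upon success, $v$ lies in the span of the queried directions and $v^\top g>\max_{\xi\in R_k}v^\top\xi$.

Within one search, each direction is determined by the earlier answers and is orthogonal to the earlier directions. Each round therefore succeeds with conditional probability $q=\mathbb P[\mathcal N(0,1)\ge1]>0.158$. Thus a search makes at most $1/q$ queries in expectation. Since $1-q<e^{-1/6}$, it fails with probability at most $e^{-(n+1)/6}\le1/(2K)$.

Run the $K$ searches one after another, let $\bar S$ be the span of all queried directions, and set $\xi^\star=P_{\bar S}\,g$. Whenever a query enlarges the span, the new orthogonal direction is determined by the earlier answers. The squared length of the projection of $g$ then grows by $r^2$ in conditional expectation. Hence

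$$
\mathbb E\|\xi^\star\|_2^2=r^2\,\mathbb E[\dim\bar S]\le r^2K/q<0.4 .
$$

It follows that $\xi^\star\in\Xi$ with probability above $0.6$, while all searches succeed with probability at least $0.5$. Take an outcome in which both events occur. The final vector $v$ of search $k$ lies in $\bar S$, so $v^\top\xi^\star=v^\top g$ and $\xi^\star\notin R_k$. This holds for every $k$, although the regions cover $\Xi$. ∎

### 3.2 Budget Sets

For budget sets we argue by duality rather than through discs. The case $\Gamma=1$ is the $\ell_1$-ball.

**Theorem 2 (Budget Sets).** *If $\Xi$ is a budget set with budget $\Gamma$, then $\omega_K(\Xi)\le4096\,(\Gamma+8\ln(2K))$.*

*Proof.* By the Hahn–Banach theorem, there is a matrix $M$ with $\operatorname{tr}M=\gamma(I)$ and $|\operatorname{tr}(MA)|\le\gamma(A)$ for all $A$. Denote its rows by $m_l^\top$. Observation 1(i) gives $\|M\|\le1$, so that $\delta_l=|M_{ll}|\le1$. Let $G=\sum_l\delta_l\ge\gamma(I)$ and $s=\Gamma+8\ln(2K)$, and assume that $G>4096s$. Set $q_l=s\delta_l/G\le1/4096$ and $\kappa=\Gamma/(4s)$.

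*Step 1: Some region contains many segments with a common midpoint.* Draw the pairs $(a_l,b_l)$ independently. Each of the values $(\pm1,0)$ and $(0,\pm1)$ has probability $q_l/2$, and the remaining probability is on $(0,0)$. The vectors $a+b$ and $a-b$ have the same support $J$, and given $J$ they are independent uniform sign vectors on $J$.

Since $\mathbb E|J|=2s$, we have $|J|\le4s$ with probability at least $1/2$, and in that case $\kappa(a\pm b)\in\Xi$. Given such a $J$, the probabilities that $\kappa(a+b)\in R_k$ sum to at least one, so their squares sum to at least $1/K$. Hence, for some $k$, the event

$$
\mathcal E=\{|J|\le4s,\ \kappa(a+b)\in R_k,\ \kappa(a-b)\in R_k\}
$$

has probability at least $1/(2K^2)$. Fix a value of $a$ with $\mathbb P[\mathcal E\mid a]\ge1/(2K^2)$.

*Step 2: These segments require many cancellations.* Let $\rho_l=\max\{m_l^\top f:\kappa(a\pm f)\in R_k\}\ge0$, and let $f_l$ be a maximizer. The matrix $A=(\kappa/\Gamma)[f_1\cdots f_N]$ satisfies $\kappa a+A\Xi\subseteq R_k$ because $\Xi\subseteq\Gamma\operatorname{conv}\{\pm e_l\}$. Observation 1(ii) gives $\operatorname{tr}(MA)\le2$, that is, $\sum_l\rho_l\le8s$.

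Define $\mathcal L(f)=\{l:\delta_l\le\rho_l+2|m_l^\top f|\}$. If $f\in\{0,\pm1\}^N$ has at most $4s$ nonzero entries, then $\|Mf\|_1\le\Gamma\|f\|\le4s$. Hence $\sum_{l\in\mathcal L(f)}\delta_l\le16s$, and

$$
\sum_{l\in\mathcal L(f)}q_l\le s/256. \tag{3}
$$

On $\mathcal E$ we have $|m_l^\top b|\le\rho_l$ for all $l$. List the nonzero entries of $b$ in any order, $b=\sum_{i=1}^t\sigma_ie_{l_i}$, and let $b^{<i}$ and $b^{>i}$ be the sums of the terms before and after position $i$. The triangle inequality gives $\delta_{l_i}\le\rho_{l_i}+|m_{l_i}^\top b^{<i}|+|m_{l_i}^\top b^{>i}|$, so

$$
l_i\in\mathcal L(b^{<i})\quad\text{or}\quad l_i\in\mathcal L(b^{>i})\qquad\text{for all }i. \tag{4}
$$

*Step 3: Many cancellations are unlikely.* If $a_l=0$, then $b_l=0$ has conditional probability $(1-2q_l)/(1-q_l)\le e^{-q_l}$, and each value $b_l=\pm1$ is at most $q_l$ times as likely. Since $a$ has at most $4s$ nonzero entries, the $q_l$ with $a_l=0$ sum to at least $s/2$. A given vector $\sum_i\sigma_ie_{l_i}$ therefore has conditional probability at most $e^{-s/2}\prod_iq_{l_i}$. We call this product the weight of the list.

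In a list of length $t\le4s$ that satisfies (4), one of the two alternatives holds in at least $t/2$ positions. There are at most $2\cdot2^t$ ways to choose the alternative and these positions. Fix one, and build the list from the left for the first alternative and from the right for the second. The choices of $(l_i,\sigma_i)$ have total weight at most $2s$ in every position, and by (3) at most $2s/256$ in the selected positions. These lists thus have total weight at most $(2s)^t\,256^{-t/2}=(s/8)^t$.

Each vector corresponds to $t!$ lists, so

$$
\mathbb P[\mathcal E\mid a]\le e^{-s/2}\sum_{t\ge0}\frac{2\cdot2^t(s/8)^t}{t!}=2e^{-s/4}<\frac1{2K^2}.
$$

This contradicts Step 1. ∎

### 3.3 Norm Balls and Boxes

Without an inner product we cannot use a common Gaussian vector. Instead, each region receives its own short random step, which is likely to end outside that region wherever it starts. The matrix $U$ in the next lemma provides a safety margin that is needed only for boxes.

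**Lemma 1.** *Let $n\ge1$, and let $R$ be a nonempty compact convex set that contains no $(r,n)$-disc. There are finitely supported random vectors $z_1,\dots,z_n$ with $\|z_i\|\le64nr$ and a finitely supported random matrix $U$ with the following properties. Let $Z=\sum_i\sigma_iz_i$, where the $\sigma_i$ are uniform signs independent of each other and of $(z_1,\dots,z_n,U)$.*

*(i) For every $a\in\mathbb R^N$, we have $\mathbb P\big[a+Z\in R+\{o:\|Uo\|_1\le1\}\big]\le2e^{-n/32}$.*

*(ii) If $R$ contains a translate of $\eta\Xi$ with $\eta>0$, then the expected sum of the dual norms of the rows of $U$ is at most $(n+1)/\eta$.*

A norm has *type $p\in[1,2]$ with constant $\alpha$* if $\mathbb E\|\sum_i\sigma_iz_i\|\le\alpha(\sum_i\|z_i\|^p)^{1/p}$ for all finite families of vectors. Every norm has type $1$ with constant $1$. The $\ell_p$-norm has type $p$ with constant $1$ if $p\le2$, and type $2$ with constant $\sqrt p$ if $2\le p<\infty$, by Khintchine's inequality.

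For the rest of this section we set $n=\lceil32\ln(8K)\rceil\ge67$, so that $2e^{-n/32}\le1/(4K)$.

**Theorem 3 (Norm Balls).** *If $\|\cdot\|$ has type $p$ with constant $\alpha$, then $\omega_K(\Xi)=O(\alpha K^{1/p}\ln^{5/2}(2K))$.*

*Proof.* Let $r=1/(128\,\alpha n^2K^{1/p})$, and assume that no region contains an $(r,n)$-disc. Draw independent vectors $Z_k$ from Lemma 1, one for each region, and let $\xi=\sum_kZ_k$. Then $\mathbb E\|\xi\|\le\alpha(Kn)^{1/p}\,64nr\le1/2$, so $\mathbb P[\xi\in\Xi]\ge1/2$.

Conditioning on all summands other than $Z_k$ gives $\mathbb P[\xi\in R_k]\le1/(4K)$. Hence $\mathbb P[\xi\in\Xi]\le1/4$, a contradiction. The claim now follows from Observation 1(iii). ∎

The type $2$ constant of the box grows with the dimension. To avoid this dependence, we clip the random scenario and thicken the regions to absorb the error. The next lemma removes the thickening afterwards.

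**Lemma 2.** *Let $R$ be compact and convex, and let $F$ be a subspace of dimension at most $n$. If $R+F$ contains an $(r,n)$-disc, then $R$ contains an $(r',2n)$-disc with $r'=r/((2n+1)(1+\sqrt n))$.*

**Theorem 4 (Boxes).** *If $\Xi=[-1,1]^N$, then $\omega_K(\Xi)=O(\sqrt K\ln^4(2K))$.*

*Proof.* Let $r=1/(64n^2\sqrt K)$ and $\eta=r/n$. Assume that none of the sets $R_k+\eta\Xi$ contains an $(r,n)$-disc. Apply Lemma 1 independently to these sets to obtain $Z_k$ and $U_k$, and let $\xi=\sum_kZ_k$. Let $\xi-o$ be the point obtained by clipping each coordinate of $\xi$ to $[-1,1]$.

Condition on everything but the signs. Each coordinate of $\xi$ is then a randomly signed sum of $Kn$ numbers whose squares add up to at most $1/n$. By Hoeffding's inequality, the conditional expectation of $|o_l|$ is at most $\int_1^\infty2e^{-nt^2/2}\,dt\le(2/n)e^{-n/2}$. The dual norm is the $\ell_1$-norm, so Lemma 1(ii) gives

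$$
\mathbb P[\|U_ko\|_1>1]\le\frac{n+1}\eta\cdot\frac2n\,e^{-n/2}\le256\,n^3\sqrt K\,e^{-n/2}\le\frac1{4K}.
$$

The last step uses $K\le e^{n/32}$ and $n\ge67$. Together with Lemma 1(i), this yields $\mathbb P[\xi-o\in R_k]\le1/(2K)$ for every $k$. That is impossible, since $\xi-o$ always lies in $\Xi$.

Thus $a+rB\subseteq R_k+\eta\Xi$ for some $a$, some $k$, and some $B=\Xi\cap E$ with $E$ of codimension at most $n$. Let $F$ be the range of a projection with kernel $E$ and norm at most $\sqrt n$. Then

$$
\eta\Xi\subseteq\eta(1+\sqrt n)B+F\subseteq\tfrac r2B+F,\qquad\text{so}\qquad a+rB\subseteq R_k+F+\tfrac r2B .
$$

Since $R_k+F$ is closed and convex, comparing support functions gives $a+\frac r2B\subseteq R_k+F$. By Lemma 2, $R_k$ contains an $(r',2n)$-disc with $1/r'=O(\sqrt K\,n^{7/2})$. Observation 1(iii) completes the proof. ∎

## 4 Constructions

All of our lower bounds come from coverings of $\Xi$ by overlapping parallelotopes centered at the nominal scenario.

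**Observation 2.** *Suppose that $\Xi\subseteq\bigcup_{k\le K}B_k[-1,1]^N$, where each $B_k$ is invertible and its columns satisfy $\sum_j\|b_{kj}\|\le\lambda$. Then*

*(i) $\theta_K(\Xi)\le\theta_\infty(\lambda\Xi)$ for every instance;*

*(ii) $\omega_K(\Xi)\ge N/\lambda$, as witnessed by an instance with $2KN$ second-stage variables.*

*Proof.* By enlarging the parallelotopes, we may assume that $\sum_j\|b_{kj}\|=\lambda$. Let $w_{kj}=b_{kj}/\|b_{kj}\|$ and

$$
\mu_{kj}^\pm(\xi)=\frac{\|b_{kj}\|}{2\lambda}\big(1\pm(B_k^{-1}\xi)_j\big).
$$

For fixed $k$, these affine weights sum to one, are nonnegative on the $k$th parallelotope, and satisfy $\sum_{j,\pm}\mu^\pm_{kj}(\xi)(\pm\lambda w_{kj})=\xi$. Applying the same weights to second-stage decisions for the scenarios $\pm\lambda w_{kj}\in\lambda\Xi$ proves (i). This is the interpolation that [6] uses on simplices.

For (ii), list the vectors $\pm w_{kj}$ as $w_1,w_2,\dots$ and consider the instance

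$$
\sup_{\xi\in\Xi}\ \inf_{y\ge0}\Big\{e^\top y:\ \sum_iy_iw_i=\xi\Big\}. \tag{5}
$$

The weights $\lambda\mu_{kj}^\pm$ show that $\theta_K(\Xi)\le\lambda$. If $y_i(\xi)=a_i+v_i^\top\xi$ is feasible on $\Xi/\rho$, then $\sum_iw_iv_i^\top=I$ and $a_i\ge\|v_i\|_*/\rho\ge v_i^\top w_i/\rho$. Taking the trace, we find that the cost at $\xi=0$ is at least $N/\rho$. Hence $\theta_1(\Xi/\rho)\le\theta_K(\Xi)$ requires $\rho\ge N/\lambda$. ∎

We use the following result [7, 8]. If $N\ge4$ is a power of four, then there are $N/2$ Hadamard matrices $H_k$ of order $N$ such that all entries of $H_k^\top H_{k'}$ equal $\pm\sqrt N$ whenever $k\ne k'$. Part (i) below is the familiar uncertainty principle for such mutually unbiased bases.

**Theorem 5 (Explicit Coverings).** *Coverings as in Observation 2 exist with the following values of $\lambda/N$.*

*(i) For the $\ell_p$-ball with $2\le p\le\infty$, if $N\ge2K$ is a power of four: $\lambda/N=(1/K+1/\sqrt N)^{1/2}$.*

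*(ii) If $\Gamma$ is a power of two and $N=\Gamma^K$: $\lambda/N=1/K+1/\Gamma$ for the budget set with budget $\Gamma$, and $\lambda/N=K^{-1/p}+\Gamma^{1/p-1}$ for the $\ell_p$-ball with $1<p\le2$.*

*(iii) For the budget set, if $\Gamma$ is a power of two, $g=1+\lfloor\log_4K\rfloor$ and $g\Gamma$ divides $N$: $\lambda/N=2/g$.*

*Proof.* For (i), fix $\xi\in\Xi$ and let $u_k$ be the column of $H_k/\sqrt N$ that maximizes $|u_k^\top\xi|$. The Gram matrix of $u_1,\dots,u_K$ has spectral norm at most $1+K/\sqrt N$, so $\sum_k(u_k^\top\xi)^2\le(1+K/\sqrt N)\|\xi\|_2^2$. Let $\tau=(1/K+1/\sqrt N)^{1/2}$. Since $\|\xi\|_2\le N^{1/2-1/p}$ and $H_k^{-1}=H_k^\top/N$, some $k$ satisfies $\|H_k^{-1}\xi\|_\infty\le\tau N^{-1/p}$. We can thus take $B_k=\tau N^{-1/p}H_k$, whose columns have norm $\tau$.

For (ii), identify the coordinates with the grid $\{1,\dots,\Gamma\}^K$. The lines parallel to the $k$th axis partition the grid. Given $\xi\in\Xi$, let $L_k$ be such a line on which $\xi$ has the largest $\ell_1$-mass.

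The incidence graph of $L_1,\dots,L_K$ and their points is a forest, because a cycle would return to its starting point after changing some grid coordinate exactly once. Counting edges gives $\sum_k|L_k|\le|\bigcup_kL_k|+K-1$. As $\|\xi\|_\infty\le1$, the masses of the $K$ lines sum to at most $\Lambda+K$, where $\Lambda$ bounds the mass of their union. We can take $\Lambda=\Gamma$ for the budget set and $\Lambda=(K\Gamma)^{1-1/p}$ for the $\ell_p$-ball.

Hence, for some $k$, all lines parallel to the $k$th axis have mass at most $\tau=1+\Lambda/K$. Let $H$ be a Hadamard matrix of order $\Gamma$, and let $B_k$ be block diagonal with the block $(\tau/\Gamma)H$ on each of these lines. Then $\|B_k^{-1}\xi\|_\infty\le1$. The columns have norm $\tau/\Gamma$ for the budget set and $\tau\Gamma^{1/p-1}$ for the $\ell_p$-ball, as claimed.

For (iii), split the coordinates into $g$ groups of equal size. For every $\xi\in\Xi$, rounding up gives positive integers $n_1,\dots,n_g$ with sum $2g$ such that group $i$ has mass at most $n_i\Gamma/g$. There are $\binom{2g-1}{g-1}\le4^{g-1}\le K$ such tuples. For each tuple, take the block diagonal matrix with blocks $(n_i/g)H$ on group $i$. Its column norms sum to $\sum_i(N/g)(n_i/g)=2N/g$. ∎

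This proves the lower bounds in Table 1. We let $N\to\infty$ in (i), and $\Gamma\to\infty$ for the $\ell_p$-balls in (ii). For budget sets we combine (ii) and (iii). Rounding $\Gamma$ down to a power of two changes the norm, and hence $\omega_K$, by a factor of at most two. For ellipsoids and boxes, dimension $O(K^2)$ already gives a worth of at least $\sqrt{K/2}$.

### 4.1 Guarantees Relative to Full Adaptability

Let $\lambda_K(\Xi)$ be the infimum of all $\lambda$ such that $\theta_K(\Xi)\le\theta_\infty(\lambda\Xi)$ holds for every instance.

**Observation 3.** *We have $\lambda_K(\Xi)\ge N/\omega_K(\Xi)$ and $\lambda_1(\Xi)=N$.*

*Proof.* Consider (5) with unit vectors $w_i$ whose convex hull contains $\Xi/(1+\epsilon)$. Then $\theta_\infty(\lambda\Xi)\le(1+\epsilon)\lambda$, whereas $\theta_K(\Xi)\ge\theta_1(\Xi/\rho)\ge N/\rho$ for all $\rho>\omega_K(\Xi)$. This proves the inequality. For $K=1$ we have $\omega_1\le1$, and an Auerbach basis gives a covering with $\lambda=N$. ∎

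With one piece, all symmetric uncertainty sets therefore share the same guarantee $N$. With $K$ pieces they separate. In the dimensions of Theorem 5, we obtain $\lambda_K=\Theta(N/\sqrt K)$ for ellipsoids when $K\le\sqrt N$, but $\lambda_K=\Theta(N/\ln(2K))$ for $\ell_1$-balls.

### 4.2 Two Examples

The first example shows that the overlap permitted in (2) matters.

**Example 2 (Convex Partitions).** Let $\Xi$ be the Euclidean ball, and consider instance (5) for the covering of Theorem 5(i) with $K=2$. Then $\theta_2(\Xi)\le(1/\sqrt2+o(1))N$.

Now partition $\Xi$ into $J$ convex bodies with disjoint interiors, and use one affine policy on each. A cell that contains $0$ is cut out of $\Xi$ by $J-1$ separating hyperplanes. It therefore contains $\Xi\cap E$ for a subspace $E$ of dimension at least $N-J+1$. Its policy satisfies $a_i\ge\|P_Ev_i\|_2$ and $\sum_iw_iv_i^\top P_E=P_E$, so it costs at least $N-J+1$ at $\xi=0$. Matching two overlapping pieces thus takes at least $(0.29-o(1))N$ convex cells.

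**Example 3 (Project Management).** The benchmark of [17, Section 4.4], which originates in [18], has $m$ consecutive stages. After centering, stage $l$ consists of two parallel tasks with durations $(1\pm\xi_l)/2$, and $\Xi$ is the $\ell_1$-ball in $\mathbb R^m$. The optimal worst-case makespan is $(m+1)/2$.

An affine schedule that is feasible at $\pm e_l/\rho$ allots at least $(1+1/\rho)/2$ to stage $l$ at $\xi=0$. Hence $\theta_1(\Xi/\rho)\ge m/2+m/(2\rho)$, and Theorem 2 gives $\theta_K(\Xi)\ge m/2+\Omega(m/\ln(2K))$.

Conversely, use the covering of Theorem 5(iii) with $\Gamma=1$ and groups of size at most $\lceil m/g\rceil$. Allotting $(1+n_i/g)/2$ to each stage in group $i$ gives at most $K$ *constant* schedules with makespan at most $m/2+\lceil m/g\rceil$. For $K\le2^m$, the optimal makespan with $K$ pieces is therefore

$$
\frac m2+\Theta\!\left(\frac m{\ln(2K)}\right),
$$

whether the pieces are constant or affine. This is consistent with the modest difference between the two classes reported in [17].

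## 5 Conclusions

Under fixed recourse and symmetric uncertainty, the advantage of $K$ affine pieces over one is bounded independently of the size of the problem. Its growth is governed by the shape of the uncertainty set: up to the factors in Table 1, it is linear on budget sets until $K$ reaches the budget, a square root on ellipsoids and boxes, and logarithmic on $\ell_1$-balls.

We have not determined whether the logarithmic factors in Theorems 3 and 4 are necessary, and the constants in Theorems 2–4 are too large for numerical use. Our reduction also relies on symmetry, so it does not cover one-sided budget sets.

## Appendix: Proofs of the Lemmas

*Proof of Lemma 1.* Let $D=R-R$. We distinguish two cases.

*Case 1: $D$ contains no set $64nr(\Xi\cap E)$ with $E$ of codimension at most $n$.* We use the triangular construction from the classical comparison of Gelfand and entropy numbers. For $i=1,\dots,n$, choose $z_i\in64nr\,\Xi\setminus D$ with $u_{i'}^\top z_i=0$ for all $i'<i$. Then choose $u_i$ with $u_i^\top z_i=2>\max_{z\in D}u_i^\top z$. Let $U$ have the rows $u_i^\top$.

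If two sign vectors first differ in position $i$, then their values of $u_i^\top Z$ differ by $4$. Any two values of $u_i^\top$ on $R+\{o:\|Uo\|_1\le1\}$ differ by less than $4$. At most one sign vector therefore realizes the event in (i), whose probability is at most $2^{-n}$. In (ii) we have $2\eta\Xi\subseteq D$, and so $\|u_i\|_*\le1/\eta$.

*Case 2: $64nrB\subseteq D$ for some $B=\Xi\cap E$ with $E$ of codimension at most $n$.* Let $\beta(v)$ and $\pi(v)$ be the support functions of $R$ and $B$. Since $R$ contains no translate of $rB$, no point $a$ satisfies $v^\top a\le\beta(v)-r\pi(v)$ for all $v$. By compactness, finitely many of these inequalities are already inconsistent. Farkas' lemma then gives finitely many vectors $v_j$ with

$$
\sum_jv_j=0,\qquad 0\le\sum_j\beta(v_j)<r\sum_j\pi(v_j),
$$

where the first inequality holds because $R\neq\emptyset$. Scale the vectors so that the numbers $\pi_j=\pi(v_j)$ sum to one.

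The slacks $p_j(\xi)=\beta(v_j)-v_j^\top\xi$ are nonnegative on $R$ and sum to at most $r$. Since $32nrB\subseteq D/2$, we obtain

$$
\sum_j|p_j(\xi)|\le r\quad(\xi\in R),\qquad\sum_j|v_j^\top z|\le r\quad(z\in32nrB). \tag{6}
$$

Choose $w_j\in B$ with $v_j^\top w_j=\pi_j$. Draw $j_1,\dots,j_n$ independently with probabilities $\pi_j$, and set $z_i=32r\,w_{j_i}$. Let $U$ have the rows $v_j^\top/r$ for all $j$ and the rows $v_{j_i}^\top/(r\pi_{j_i})$ for $i\le n$.

If $\xi_0+\eta\Xi\subseteq R$, then $\eta\|v_j\|_*\le p_j(\xi_0)$. Hence $\sum_j\|v_j\|_*\le r/\eta$, which proves (ii).

For (i), we may assume that the event occurs for at least one outcome. Then $a=\xi+o-Z$ for some $\xi\in R$, $\|Uo\|_1\le1$ and $Z\in32nrB$, and (6) gives $\sum_j|p_j(a)|\le3r$.

Let $Z^{<i}$ and $Z^{>i}$ be the sums of the terms of $Z$ before and after position $i$. They always lie in $32nrB$, so that $\sum_j|p_j(a+Z^{<i})|\le4r$ and $\sum_j|v_j^\top Z^{>i}|\le r$. Consider the events

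$$
\mathcal F_i=\{\sigma_i=1,\ p_{j_i}(a+Z^{<i})\le16r\pi_{j_i}\},\qquad\mathcal H_i=\{|v_{j_i}^\top Z^{>i}|>8r\pi_{j_i}\}.
$$

By Markov's inequality, $\mathcal F_i$ has probability at least $3/8$ given the earlier indices and signs, and $\mathcal H_i$ has probability at most $1/8$ given the later ones. Apply the Azuma–Hoeffding inequality forwards to the $\mathcal F_i$ and backwards to the $\mathcal H_i$. With probability at least $1-2e^{-n/32}$, more than $n/4$ of the $\mathcal F_i$ and fewer than $n/4$ of the $\mathcal H_i$ occur.

In that case some $\mathcal F_i$ occurs without $\mathcal H_i$, and

$$
p_{j_i}(a+Z)\le(16-32+8)\,r\pi_{j_i}<-r\pi_{j_i}.
$$

Since $p_{j_i}\ge-r\pi_{j_i}$ on $R+\{o:\|Uo\|_1\le1\}$, the event in (i) does not occur. ∎

*Proof of Lemma 2.* After translating $R$, we have $r(\Xi\cap E)\subseteq R+F$ with $E$ of codimension at most $n$. In particular, $R\cap F\ne\emptyset$. Translate $R$ further by a vector in $F$, so that $R\cap F$ has its centroid at $0$. A compact convex set $C$ of dimension at most $n$ with centroid $0$ satisfies $-C\subseteq nC$; see [10]. Hence $-(R\cap F)\subseteq nR$.

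Let $S=R\cap(-R)$. For $z\in r(\Xi\cap E)$, choose $f,f'\in F$ with $z+f\in R$ and $-z+f'\in R$. Then $(f+f')/2\in R\cap F$, so

$$
-(z+f)=(-z+f')-(f+f')\in R+2nR=(2n+1)R .
$$

As $0\in R$, it follows that $z+f\in(2n+1)S$.

Let $Y$ be the span of $S$, normed with the unit ball $S$. By the Kadec–Snobar theorem, there is a projection $\Pi$ of $Y$ onto $Y\cap F$ with norm at most $\sqrt n$. For every $z\in E$, the set $(z+F)\cap Y$ is a nonempty coset of $Y\cap F$, on which $I-\Pi$ takes a single value $\Phi z$. The map $\Phi$ is linear, satisfies $\Phi z-z\in F$, and sends $r(\Xi\cap E)$ into $(2n+1)(1+\sqrt n)S$.

The subspace $E'=\{z\in E:\Phi z=z\}$ has codimension at most $n$ in $E$, and $r'(\Xi\cap E')\subseteq S\subseteq R$. ∎
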